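\documentclass[twocolumn,prl]{revtex4}

\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Sampling with a fixed total: A Simmons inequality for power-law populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N$ links be shared among $M$ nodes, and let $\eta$ be the mean number of
links per node in a sample of $m<M/2$ nodes. The degrees are either independent
with positive, completely monotone weights, such as $(n+c)^{-1-\alpha}$, and
conditioned on their total, or are generated by independent L\'evy, Pareto or
lognormal attractiveness levels. We prove that $\eta$ is more likely to lie below
the population mean $\nu=N/M$ than above it. Precisely, whenever $2m\nu$ is an
integer, $0<\Pr(\eta<\nu)-\Pr(\eta>\nu)<1-2m/M$. Both bounds are sharp over this
class, and they hold at all sizes, densities and exponents. For other values of
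$m\nu$ the first conclusion holds up to half a link in the sample total. For
independent sampling from Lomax power laws with finite means we prove two further
results. Of two populations with equal means, sampled equally, the one with the
smaller exponent more often gives the smaller sample mean. For $1<\alpha<2$, the
$p$-quantile of the sample mean is nondecreasing in the sample size if and only
if $p\le 1/\alpha$.
\end{abstract}

\maketitle

This letter concerns the direction of the error made in sampling a population
whose total is fixed. Take one side of a bipartite network, with $M$ nodes and
$N$ links. Its degrees $n_1,\dots,n_M$ add up to $N$, so a power law
$P(n)\sim n^{-1-\alpha}$ is naturally truncated, and the population mean is
$\nu=N/M$. A sample of $m$ nodes carries $h=n_1+\dots+n_m$ links and has the mean
$\eta=h/m$. By exchangeability $\langle\eta\rangle=\nu$. We want to compare
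\begin{equation*}
P_-=\Pr(\eta<\nu)\quad\text{and}\quad P_+=\Pr(\eta>\nu).
\end{equation*}

The question was posed by Sokolov and Eliazar \cite{SE}. Their motivation came
from surveys in which men and women report different mean numbers of partners,
although the two totals must agree \cite{surveys}. In a model with one-sided
L\'evy attractiveness levels, $0<\alpha<1$, they found that $P_+$ is small when
$N\gg1$ and $m\ll M$. They also found that the side with the smaller exponent
typically gives the smaller sample mean, which is the ``matchmaking paradox''.
The calculation relies on the stability of the L\'evy law. Independent degrees
conditioned on their total are studied in the theory of condensation
\cite{cond}, which describes the fluid, critical and condensed regimes
asymptotically, by separate limit theorems.

Less is known at finite sizes. If all nodes are equally attractive, $h$ is
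binomial, and Simmons' theorem of 1895 gives $P_->P_+$ for $m<M/2$ and integer
$m\nu$ \cite{Simmons}. Its continuous counterpart is the mean--median inequality
for the beta law \cite{beta}. General mean--median inequalities, such as the one
for convex functions of Gaussian vectors \cite{Kwapien}, cover many sums of
independent variables, but do not address conditioning on the total. In the other
direction, the recently proved Manickam--Mikl\'os--Singhi conjecture gives
$\Pr(\eta\ge\nu)\ge m/M$ for every population when $M\ge4m$ \cite{MMS}, and even
when $M>10m/3$, the constant $10/3$ being optimal \cite{Liu}. For an arbitrary
population, however, $P_+$ can be close to one.

Our main question is whether underestimation is an exact law for power-law
populations, valid in all regimes and at all sizes. Theorem 1 shows that it is,
for a class defined by complete monotonicity. The proof writes $P_-$ in terms of
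the electrostatic force between two planar charge distributions, and bounds this
force by Gauss' law. We then ask what remains of the matchmaking paradox for
$\alpha>1$, and how the typical sample mean changes with $m$. Theorem 2 answers
both questions for independent samples from Lomax laws.

We begin with the two models. Call the weights $w_0=1,w_1,w_2,\dots$
\emph{admissible} if $W(z)=\sum_kw_kz^k$ satisfies, for small $z$,
\begin{equation}
\ln W(z)=\int\frac{z}{1-\tau z}\,\sigma(d\tau), \label{adm}
\end{equation}
where $\sigma$ is a finite positive measure whose support is a bounded, infinite
subset of $[0,\infty)$. The \emph{conditioned ensemble} with admissible weights is
\begin{equation}
\Pr(n_1,\dots,n_M)\propto\prod_iw_{n_i},\qquad\sum_in_i=N. \label{gibbs}
\end{equation}

All positive, completely monotone weights are admissible. These are the moments
$w_k=\int\tau^k\varrho(d\tau)$ of a probability law $\varrho\neq\delta_0$ on
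$[0,1]$. Indeed, $W(z)=\int\varrho(d\tau)/(1-\tau z)$ is then positive on
$(-\infty,1)$, and $0<\im\ln W<\pi$ in the upper half-plane. The Nevanlinna
representation of $\ln W$ \cite{SSV} is therefore Eq.~(\ref{adm}), with
$\sigma(d\tau)=\pi^{-1}\arg W(1/\tau+i0)\,d\tau$ on $(0,1)$. Taking $-\ln\tau$ to
be gamma distributed gives $w_k\propto(k+c)^{-1-\alpha}$ for all $\alpha,c>0$.
The pure power law on $n\ge1$ reduces to $c=1$ on removing one link from each
node. The weights $W=\prod_j(1-\tau_jz)^{-1}$, with $\tau_j>0$ and
$\sum_j\tau_j<\infty$, are admissible too. They describe an ideal Bose gas in $M$
identical traps.

In the \emph{attractiveness ensemble} of Ref.~\cite{SE}, each link independently
chooses node $i$ with probability $f_i/S$, where $S=\sum_if_i$. We take the
levels $f_i>0$ to be independent, with a common continuous law such that
$\langle e^{-sf}\rangle=e^{-\psi(s)}$ and
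\begin{equation}
\psi(s)=c_0s+\int_0^\infty\frac{s}{s+x}\,\rho(dx). \label{bond}
\end{equation}
Here $c_0\ge0$, and the positive measure $\rho$ has infinite support. One-sided
L\'evy, Pareto, lognormal and gamma laws are of this form \cite{Bondesson,SSV}.

\medskip
\noindent\textbf{Theorem 1.} \emph{In either ensemble, let $N\ge1$ and $0<m<M/2$.}

\emph{(a) If $2m\nu$ is an integer, then}
\begin{equation}
0<P_--P_+<1-\frac{2m}{M}. \label{main}
\end{equation}

\emph{(b) If $\nu$ is an integer, then the ratio
$(P_--P_+)/[m(M-m)(M-2m)]$ is strictly decreasing in $m$.}

\emph{(c) With no condition on $m\nu$,}
\begin{align*}
\Pr(h<m\nu+\tfrac12)&>\tfrac12,\\
\Pr(h>m\nu-\tfrac12)&>\frac mM-\frac1{2N}.
\end{align*}

\emph{(d) In the attractiveness ensemble, the share $\pi_m=(f_1+\dots+f_m)/S$
satisfies, almost surely,}
\begin{equation*}
\frac mM\le\Pr\Big(\pi_m>\frac mM\,\Big|\,S\Big)\le\frac12 .
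\end{equation*}

With ties counted as one half, Eq.~(\ref{main}) says that the probability of
overestimation lies strictly between $m/M$ and $1/2$.

We first reduce (a)--(c) to the conditioned ensemble, by a device that is
standard for normalized random measures \cite{JLP}. Inserting
$S^{-N}=\int_0^\infty q^{N-1}e^{-qS}dq/(N-1)!$ into the multinomial law gives
\begin{equation*}
\Pr(n_1,\dots,n_M)=N\int_0^\infty\prod_i
\Big\langle\frac{(qf)^{n_i}e^{-qf}}{n_i!}\Big\rangle\frac{dq}{q}.
\end{equation*}
This is a mixture over $q$ of the laws (\ref{gibbs}), with
\begin{align*}
\ln W(z)&=\psi(q)-\psi(q-qz)\\
&=c_0qz+\int\frac{z}{1-\tau z}\,\frac{qx\,\rho(dx)}{(q+x)^2},
\end{align*}
where $\tau=q/(q+x)$. These weights are admissible. The mixing law does not
depend on $m$, so (a)--(c) pass to the mixture.

Now let $Z_t(k)$ be the coefficient of $z^k$ in $W^t$. It is positive for every
real $t>0$. With $m'=M-m$,
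\begin{equation}
\Pr(h=k)=Z_m(k)Z_{m'}(N-k)/Z_M(N). \label{law}
\end{equation}
This defines a law for every \emph{real} $m\in(0,M)$, and we prove (a) in this
generality.

Only the first $N$ moments of $\sigma$ enter Eq.~(\ref{law}). By Gauss quadrature
we may replace $\sigma$ by finitely many masses $\sigma_j>0$ at points
$\tau_j>0$. Put $z=e^{-s}$ and
\begin{equation*}
\kappa(\zeta)=\tfrac12\coth\tfrac{\zeta}{2}=\frac12+\frac1{e^\zeta-1}.
\end{equation*}
After multiplying $W$ by a constant, which does not affect Eq.~(\ref{law}), we
have $W(e^{-s})=e^{F(s)-\nu s}$ with
\begin{equation*}
F(s)=\nu s+\sum_j\gamma_j\kappa(s-b_j).
\end{equation*}
Here $\gamma_j=\sigma_j/\tau_j$ and $b_j=\ln\tau_j$.

We integrate along the curve on which $F$ is real. It is a lattice analogue of
the ``spine'' of a L\'evy exponent \cite{Kwasnicki}, and we parametrize it as
Biane does in the theory of free convolution \cite{Biane}. When $\eta=\nu$, the
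sample and its complement have the same density, so that \emph{one} curve serves
for both.

For $s=u+iy$ we have $\im F=y\,[\nu-g(u,y)]$, where
\begin{equation*}
g(u,y)=\frac{\sin y}{y}\sum_j\frac{\gamma_j}{2[\cosh(u-b_j)-\cos y]}.
\end{equation*}
Clearly $\partial_yg<0$ for $0<y<\pi$, and $g(u,\pi)=0$. The function $g(u,0)$ is
rational in $e^u$, is infinite at each $b_j$, and vanishes as $u\to\pm\infty$.
Hence $J=\{u:g(u,0)>\nu\}$ is a finite union of bounded open intervals. For
$u\in J$ let $v(u)\in(0,\pi)$ solve $g(u,v)=\nu$, and put $v(u)=0$ elsewhere.
Then $v$ is continuous, and the open set
\begin{equation*}
\Omega=\{u+iy:|y|<v(u)\}
\end{equation*}
contains all the $b_j$. It is bounded by finitely many analytic arcs of the level
set $\im F=0$, which lie inside the strip $|y|<\pi$.

The real function $\phi(u)=F(u\pm iv(u))$ increases continuously and strictly
from $-\infty$ to $\infty$. Indeed, off $J$ its derivative is $\nu-g(u,0)\ge0$,
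with finitely many zeros. On $J$ we have $d\phi/du=(1+i\,dv/du)\,dF/ds$, whence
\begin{equation*}
\frac{d\phi/du}{1+(dv/du)^2}=\re\frac{dF}{ds}=\partial_y\im F=-v\,\partial_yg>0.
\end{equation*}
Neither $\Omega$ nor $\phi$ depends on $m$.

For $t>0$ define the positive, finite measure
\begin{equation*}
d\mu_t=\frac{t}{2\pi}\,e^{t\phi(u)}\,d\phi(u)\,dy\qquad\text{on }\Omega .
\end{equation*}
On $\partial\Omega$ the function $e^{tF(s)}$ coincides with $e^{t\phi(u)}$.
Green's formula, applied to $R(s)e^{t\phi(u)}$, therefore gives
\begin{equation}
\frac1{2\pi i}\oint_{\partial\Omega}R(s)e^{tF(s)}ds=\int R\,d\mu_t \label{green}
\end{equation}
for $R$ analytic near $\overline\Omega$. If instead $R$ has one simple pole, of
residue one, at $u'+iy'\in\Omega$, then the term $e^{t\phi(u')}$ is added on the
right. (To justify both statements, cut off the tips of $\Omega$ by vertical
segments and let their lengths tend to zero.)

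For an integer $k\ge1$, Cauchy's formula expresses $2\pi iZ_t(k)$ as the integral
of $e^{tF(s)+(k-t\nu)s}$ from $c-i\pi$ to $c+i\pi$, with $c$ large. The integrand
has period $2\pi i$ and vanishes as $\re s\to-\infty$. Its only singularities in
the strip are the $b_j$. Closing the contour to the left, we get
\begin{equation}
Z_t(k)=\frac1{2\pi i}\oint_{\partial\Omega}e^{tF+(k-t\nu)s}ds
=\int e^{(k-t\nu)s}d\mu_t . \label{coef}
\end{equation}
In particular,
\begin{equation}
Z:=Z_M(N)=\frac M\pi\int v\,e^{M\phi}\,d\phi . \label{Z}
\end{equation}

Let $a=m\nu$ be an integer or a half-integer, and put
\begin{equation*}
\Lambda=\sideset{}{'}\sum_{0\le k\le a}Z_m(k)Z_{m'}(N-k).
\end{equation*}
The prime means that the term $k=a$, if present, is halved. Thus
$2\Lambda/Z=1+P_--P_+$. Since $N-k\ge1$ and $N-m'\nu=a$, Eq.~(\ref{coef}) gives
$\Lambda=\int A\,d\mu_{m'}$, where
\begin{equation*}
A(s')=\sideset{}{'}\sum_{0\le k\le a}Z_m(k)\,e^{(a-k)s'} .
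\end{equation*}
Introduce the odd kernel
\begin{equation*}
K(\zeta)=\begin{cases}\kappa(\zeta),&a\text{ an integer},\\
1/[2\sinh(\zeta/2)],&a\text{ a half-integer}.\end{cases}
\end{equation*}
It has residue one at $\zeta=0$. For $\re\zeta>0$ it equals $\sum e^{-j\zeta}$,
summed over $j\ge0$ with $j-a\in\mathbb Z$, the term $j=0$ being halved. Termwise
integration shows that, for $s'=u'+iy'\in\Omega$ and large $c$,
\begin{equation*}
A(s')=\frac1{2\pi i}\int_{c-i\pi}^{c+i\pi}e^{mF(s)}K(s-s')\,ds .
\end{equation*}
The integrand again has period $2\pi i$: for half-integer $a$ both of its factors
change sign. It vanishes as $\re s\to-\infty$, because $a>0$. We may therefore
move the contour to $\partial\Omega$, and the version of Eq.~(\ref{green}) with a
pole gives
\begin{equation*}
A(s')=e^{m\phi(u')}+\int K(s-s')\,d\mu_m(s).
\end{equation*}
By Eq.~(\ref{Z}), $\int e^{m\phi}d\mu_{m'}=m'Z/M$. Taking real parts, we obtain
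\begin{equation}
\Lambda=\frac{m'}{M}Z+\iint\re K(s-s')\,d\mu_m(s)\,d\mu_{m'}(s'). \label{force}
\end{equation}
For integer $a$, the last term is the horizontal Coulomb force between the
charges $\mu_m$ and $\mu_{m'}$ on a cylinder.

Both charges are uniform on vertical segments, so we estimate the force between
two segments. For $u<u'$ write $d=u'-u$, $v=v(u)$, $v'=v(u')$, and
\begin{equation*}
C(u,u')=\int_{-v'}^{v'}\!\int_{-v}^{v}\re K\big(d+i(y'-y)\big)\,dy\,dy' .
\end{equation*}
This vanishes if $vv'=0$. Otherwise we claim that
\begin{equation}
0<C(u,u')<2\pi v'. \label{gauss}
\end{equation}
The Poisson kernel
\begin{equation*}
\re\kappa(d+iy)=\frac{\sinh d}{2(\cosh d-\cos y)}
\end{equation*}
is positive, and its integral over a period is $\pi$. For half-integer $a$,
$\re K$ is this kernel multiplied by $\cos(y/2)/\cosh(d/2)$. In both cases the
integral of $|\re K|$ over a vertical segment of length $2v<2\pi$ is less than
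$\pi$. This proves the upper bound, as well as the absolute convergence of the
integral in Eq.~(\ref{force}).

The lower bound is clear for integer $a$. For half-integer $a$, let $\omega(y)$
be the length of $[-v,v]\cap[y-v',y+v']$. On $[0,2\pi]$ this function is
nonincreasing, positive near $0$, and zero near $2\pi$. The function
$\re K(d+iy)$ is even in $y$, is positive for $|y|<\pi$, and changes sign under
$y\to2\pi-y$. Hence
\begin{equation*}
C=2\int_0^\pi[\omega(y)-\omega(2\pi-y)]\re K(d+iy)\,dy>0 .
\end{equation*}

We now combine the contributions of $(u,u')$ and $(u',u)$ to Eq.~(\ref{force}).
With $\phi=\phi(u)$ and $\phi'=\phi(u')$, set
\begin{align*}
B&=e^{m\phi+m'\phi'}-e^{m'\phi+m\phi'}\\
&=2e^{M(\phi+\phi')/2}\sinh\big[(\tfrac M2-m)(\phi'-\phi)\big].
\end{align*}
This is positive for $u<u'$ and $m<M/2$. Since $K$ is odd, Eq.~(\ref{force})
becomes
\begin{equation}
P_--P_+=1-\frac{2m}M-\frac{mm'}{2\pi^2Z}\iint_{u<u'}\!CB\,d\phi\,d\phi'.
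\label{upper}
\end{equation}
Next, $mm'\int_{-\infty}^{\phi'}B\,d\phi=(m'-m)e^{M\phi'}$. By Eq.~(\ref{Z}), the
subtracted term would therefore equal $1-2m/M$ if $C$ were replaced by $2\pi v'$.
Consequently
\begin{equation}
P_--P_+=\frac{mm'}{2\pi^2Z}\iint_{u<u'}(2\pi v'-C)\,B\,d\phi\,d\phi'.
\label{lower}
\end{equation}
Equations (\ref{gauss})--(\ref{lower}) prove (a). If $\nu$ is an integer, then
$C$ is the same for all integer $m$, while $B/(M-2m)$ is strictly decreasing in
$m<M/2$. So Eq.~(\ref{lower}) also proves (b).

To prove (c), write $h_m$ for a variable with the law (\ref{law}). For
$t_1<t_2$, split the $N$ links into three blocks with weights
$Z_{t_1}Z_{t_2-t_1}Z_{M-t_2}$. This couples the variables so that
$h_{t_1}\le h_{t_2}$, and the event $h_{t_1}=0$, $h_{t_2}=N$ has positive
probability.

Let $k$ be the least integer with $k+\frac12\ge m\nu$, and put
$t=(k+\frac12)/\nu\ge m$. If $t<M/2$, then (a) gives
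$\Pr(h_m\le k)\ge\Pr(h_t\le k)>1/2$. If $t\ge M/2$, then $(N-1)/2\le k<N$, and
the symmetry of $h_{M/2}$ about $N/2$ gives
$\Pr(h_m\le k)>\Pr(h_{M/2}\le k)\ge1/2$. As $k<m\nu+\frac12$, the first
inequality follows.

For the second inequality take $t=\lfloor2m\nu\rfloor/(2\nu)$, so that
$m-1/(2\nu)<t\le m$. The case $t=0$ is trivial. Otherwise (a) gives
$\Pr(h_m\ge t\nu)\ge\Pr(h_t\ge t\nu)>t/M$, as required.

To prove (d), give node $i$ a Poisson number of links with mean $qf_i$,
independently given the levels. Conditioned on their total $N$, which is now
random, the degrees form the conditioned ensemble with parameter $q$ found above.
By (c), every bounded continuous $\chi\ge0$ satisfies
\begin{equation*}
\big\langle\chi(N/q)\,\mathbf 1\{h\ge Nm/M+\tfrac12\}\big\rangle
\le\tfrac12\langle\chi(N/q)\rangle .
\end{equation*}
As $q\to\infty$, $N/q\to S$ and $h/N\to\pi_m$ in probability. Moreover
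$\Pr(\pi_m=m/M)=0$, because the levels have a continuous law. Hence
$\langle\chi(S)\mathbf 1\{\pi_m>m/M\}\rangle\le\langle\chi(S)\rangle/2$, which is
the upper bound. The second inequality of (c) gives the lower bound in the same
way. Theorem 1 is proved.

Some solvable examples show its scope. For $W=(1-z)^{-\epsilon}$ with
$\epsilon\to0$, one node takes all the links, and $P_--P_+\to1-2m/M$. For
$w_k\equiv1$, with $m,M,N$ growing in proportion, $h$ is asymptotically normal,
and $P_--P_+\to0$. So neither bound in Eq.~(\ref{main}) can be improved at any
sampling fraction. The L\'evy--Smirnov case of Ref.~\cite{SE} lies in between,
with $\Pr(\pi_m>m/M)=(2/\pi)\arcsin\sqrt{m/M}$.

Decreasing weights with a power-law tail are not enough for the theorem. Take
$w_0=w_1=1$ and $w_k=\epsilon k^{-1-\alpha}$ for $k\ge2$, with $M=8$, $N=6$ and
$m=2$. Then $P_+\to15/28>1/2$ as $\epsilon\to0$.

We turn to matchmaking with exponents $\alpha>1$. Here we consider an infinite
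population, so that the sampled values are independent. Let $\eta_m^{(\alpha)}$
be the mean of $m$ values from the Lomax law with unit mean,
\begin{equation*}
\Pr(f>x)=\Big(1+\frac{x}{\alpha-1}\Big)^{-\alpha}.
\end{equation*}
All such sample means converge to one, and in this sense the paradox disappears
\cite{SE}. Its direction, however, persists at every sample size.

\medskip
\noindent\textbf{Theorem 2.} \emph{(a) If $1<\alpha_1<\alpha_2$ and
$m_1\le m_2$, then independent samples satisfy}
\begin{equation*}
\Pr\big(\eta_{m_1}^{(\alpha_1)}<\eta_{m_2}^{(\alpha_2)}\big)>\tfrac12 .
\end{equation*}

\emph{(b) If $1<\alpha<2$ and $0<p<1$, the $p$-quantile of $\eta_m^{(\alpha)}$ is
nondecreasing in $m$ if and only if $p\le1/\alpha$. In particular,
$\Pr(\eta_m^{(\alpha)}<1)\ge1/\alpha$ for all $m$.}
\medskip

The monotonicity in (b) is unaffected by shifts and changes of scale, so it holds
for Pareto laws as well. For Pareto laws with $\alpha\le1$, all quantiles
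increase with $m$, and this is known to be impossible when the mean is finite
\cite{CHWZ}. Part (b) identifies which quantiles still do so when $1<\alpha<2$.

A Lomax variable is a unit exponential variable times an independent factor $b$,
which has mean one and density
$p_\alpha(b)\propto b^{-\alpha-1}e^{-(\alpha-1)/b}$. Its Laplace transform
$L(s)=\langle(1+sb)^{-1}\rangle$ equals $\alpha s^\alpha e^s\Gamma(-\alpha,s)$,
up to a rescaling of $s$. It tends to $1$ at the origin and to $0$ at infinity,
uniformly in $|\arg s|\le\pi$. The Nevanlinna representation of $\psi=-\ln L$
gives
\begin{equation}
H(s):=\frac{\im\psi(s)}{\im s}
=\frac1\pi\int_0^\infty\frac{\vartheta(x)\,dx}{|s+x|^2}, \label{H}
\end{equation}
where $\vartheta(x)=\im\psi(-x+i0)\in(0,\pi)$.

Let $X$ be either $\eta_{m_1}^{(\alpha_1)}-\eta_{m_2}^{(\alpha_2)}$ or
$m(\eta_m^{(\alpha)}-c)$ with $c>0$. For imaginary $s$,
$\langle e^{-sX}\rangle=e^{-t\Psi(s)}$, where respectively
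\begin{align*}
\Psi(s)&=m_1\psi_1(s/m_1)+m_2\psi_2(-s/m_2),&t&=1,\\
\Psi(s)&=\psi(s)-cs,&t&=m.
\end{align*}
We use the spine of $\Psi$ \cite{Kwasnicki}, as in Zolotarev's integral for
stable laws \cite{Zolotarev}. On each semicircle $s=re^{i\theta}$,
$0<\theta<\pi$, Eq.~(\ref{H}) shows that $\im\Psi/\im s$ has a positive
$\theta$-derivative and tends to $+\infty$ as $\theta\to\pi$. As $\theta\to0$ it
tends to $-\infty$ in the first case, and to $d\psi(r)/dr-c$ in the second. Let
$\theta(r)$ be its zero. There is no zero only in the second case, on the initial
interval where $d\psi/dr\ge c$, and there we put $\theta(r)=0$.

The real function $\lambda(r)=\Psi(re^{i\theta(r)})$ is strictly increasing. This
is clear where $\theta(r)=0$. Elsewhere $d\lambda/dr$ has the sign of
$\re(s\,d\Psi/ds)=\partial_\theta\im\Psi>0$. On the arc between $ir$ and
$re^{i\theta(r)}$, the function $e^{-t\Psi}$ tends uniformly to $1$ as $r\to0$
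and to $0$ as $r\to\infty$. (In the second case $\theta(r)>\pi/2$ for large $r$,
so $|e^{cs}|\le1$ on this arc.) In particular $\lambda$ runs from $0$ to
$\infty$. In the inversion formula
\begin{equation*}
\Pr(X<0)=\frac12+\frac1\pi\im\int_0^{i\infty}e^{-t\Psi(s)}\frac{ds}{s}
\end{equation*}
we move the contour to the spine. The right side becomes the limit of
$[\theta(\epsilon)+\int_\epsilon^\infty e^{-t\lambda(r)}d\theta(r)]/\pi$ as
$\epsilon\to0$. Integrating by parts, with $\theta$ regarded as a function of
$\lambda$, we get
\begin{equation}
\Pr(X<0)=\int_0^\infty\frac{\theta}{\pi}\;te^{-t\lambda}\,d\lambda . \label{polar}
\end{equation}

For (a) it suffices to show that $H_1(ir)<H_2(ir)$ for all $r>0$. Since $H_1(ir)$
decreases in $r$, this gives $H_1(ir/m_1)<H_2(ir/m_2)$. Hence $\theta(r)>\pi/2$,
and Eq.~(\ref{polar}) applies.

Now $rH_j(ir)=\arctan(rc_j)$, where $c_j<1$ is the mean of $b$ under the law
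proportional to $p_{\alpha_j}(b)/(1+r^2b^2)$. Put
\begin{equation*}
\xi(b)=\frac{b-c_2}{1+r^2b^2}.
\end{equation*}
Then $\int\xi p_{\alpha_2}=0$, and we need $\int\xi p_{\alpha_1}<0$. The ratio
$p_{\alpha_1}/p_{\alpha_2}$ is proportional to $(be^{1/b})^{\alpha_2-\alpha_1}$.
For every $T\ge1$, the set where $p_{\alpha_1}<Tp_{\alpha_2}$ is therefore an
interval $(b_-,b_+)$ containing $1$, which expands continuously to $(0,\infty)$
as $T\to\infty$.

Let $\ell$ be the affine function that agrees with $\xi$ at $b_\pm$, and let
$\beta$ be its slope. We have $\beta<1$, because $|\xi(b)|<|b-c_2|$ for
$b\ne c_2$, and $d\xi/db<1$ for $b>c_2$. For large $T$ we have $\beta>0$. Choose
$T=1$ if this gives $\beta\ge0$. Otherwise choose $T>1$ with $\beta=0$.

If $\beta=0$, then $\ell=\xi(b_+)>0$, and $(1+r^2b^2)(\xi-\ell)$ is a concave
quadratic. If $\beta>0$, it is a cubic with leading coefficient $-\beta r^2<0$
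and linear coefficient $1-\beta>0$, so its third root is negative. In both cases
$\xi-\ell$ is positive on $(b_-,b_+)$ and negative at all $b>0$ outside
$[b_-,b_+]$. Thus $\int(\xi-\ell)(p_{\alpha_1}-Tp_{\alpha_2})<0$, that is,
\begin{equation*}
\int\xi\,p_{\alpha_1}<(1-T)\,\ell(1)\le0 .
\end{equation*}
This proves (a).

For (b) we rescale, so that $L=\alpha s^\alpha e^s\Gamma(-\alpha,s)$, and first
show that $\vartheta(x)/x^\alpha$ is nonincreasing. The function $G=1/L$ obeys
$s\,dG/ds=\alpha G^2-(\alpha+s)G$. Put $Q=(G-1)/s$ and $V(x)=\im G(-x+i0)>0$.
Taking imaginary parts of the equations for $\ln G$ and $G$, we find
\begin{equation}
x\frac{d\vartheta}{dx}=\alpha V,\qquad
\frac xV\frac{dV}{dx}=\alpha-x(2\alpha\re Q-1), \label{ric}
\end{equation}
where $Q$ is evaluated at $-x+i0$.

The function $Q$ is continuous on the closed upper half-plane, with the limits
$1/(\alpha-1)$ at $0$ and $1/\alpha$ at $\infty$. Suppose that the minimum of
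$\re Q$ is less than $1/(2\alpha)$. Since $\re Q$ is harmonic in the cut plane
and symmetric about the real axis, the minimum is attained at some point $-x+i0$.
There Eq.~(\ref{ric}) gives $d(V/x)/dx>0$. On the cut $\im Q=-V/x$, so the
Cauchy--Riemann equations give $\partial_y\re Q=-d(V/x)/dx<0$, which contradicts
minimality. Hence $\re Q\ge1/(2\alpha)$. By Eq.~(\ref{ric}), $V/x^\alpha$ is
nonincreasing, and since $\vartheta(0)=0$, so is $\vartheta/x^\alpha$.

It follows that $H(re^{i\theta})$ is nonincreasing in $r$ for every
$0<\theta\le\pi/\alpha$. Indeed, with $D=r^2+2rx\cos\theta+x^2$,
\begin{equation*}
\partial_rH=-\frac2\pi\int_0^\infty\vartheta(x)\frac{r+x\cos\theta}{D^2}\,dx .
\end{equation*}
For $\theta\le\pi/2$ the integrand is positive. Otherwise it changes sign once,
from positive to negative, at some point $x_0$. The integral is then at least
$\vartheta(x_0)/x_0^\alpha$ times
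\begin{equation*}
\int_0^\infty x^\alpha\frac{r+x\cos\theta}{D^2}\,dx
=\frac{\pi(1-\alpha)r^{\alpha-2}\sin\alpha\theta}{2\sin\theta\,\sin\pi\alpha}\ge0 .
\end{equation*}
To obtain this formula, differentiate the standard integral
$\int_0^\infty x^\alpha dx/D=\pi r^{\alpha-1}\sin\alpha\theta/
(\sin\theta\sin\pi\alpha)$, valid for $|\alpha|<1$, with respect to $r$, and
continue analytically to $\alpha<2$.

Let $p\le1/\alpha$. We have $\theta(r)<\pi p$ exactly when $H(re^{i\pi p})>c$. So
there is a finite $\lambda_*\ge0$ such that $\theta/\pi-p$ is negative for
$\lambda<\lambda_*$ and nonnegative for $\lambda>\lambda_*$. By
Eq.~(\ref{polar}),
\begin{equation*}
\frac{e^{m\lambda_*}}{m}\big[\Pr(\eta_m<c)-p\big]
=\int_0^\infty\Big(\frac\theta\pi-p\Big)e^{m(\lambda_*-\lambda)}d\lambda ,
\end{equation*}
and the right side is nonincreasing in $m$. Taking for $c$ the $p$-quantile of
$\eta_m$, we get $\Pr(\eta_{m+1}<c)\le p$. The quantiles are thus nondecreasing.
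They converge to the mean, so they never exceed it.

Finally, let $p>1/\alpha$. The centered and rescaled sample mean converges to a
totally skewed stable law, which gives mass $1/\alpha$ to the negative half-line
\cite{Zolotarev}. The $p$-quantile therefore approaches the mean from above, and
cannot be nondecreasing. This proves Theorem 2.

In summary, for completely monotone weights and for attractiveness laws of the
form (\ref{bond}), a sample of fewer than half of the nodes underestimates the
population mean more often than it overestimates it, up to rounding by half a
link. This holds for all $M$ and $N$, whether or not the power law has a finite
mean, and whether or not the links condense. For independent Lomax samples, the
direction of the matchmaking paradox persists for all exponents above one. We
have not proved the corresponding comparison of two different populations with a
common finite total.

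\end{document}
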